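# A Complete Graphical Criterion for Stable Sensitivity Analysis of Linear Structural Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensitivity analysis expresses a causal effect through the data and a set of parameters that measure violations of the analyst's assumptions. Efficient algorithms find many such expressions in linear Structural Causal Models (SCMs), but their failure is inconclusive. In this paper, we characterize the effects that have a *stable* sensitivity curve, one that remains Lipschitz in the data and the sensitivity parameters as confounding vanishes, whatever the dimension of the variables. The criterion is graphical, takes polynomial time, and is necessary and sufficient. It covers every acyclic mixed graph, every set of path coefficients and error covariances used as sensitivity parameters, and both direct and total effects. When it holds, linear algebra gives the curve in closed form. When it fails, no estimator attains the parametric rate uniformly once the dimension is large enough. For scalar models that are saturated, the same criterion decides ordinary generic identifiability. For arbitrary scalar models, deciding stability is coNP-hard.

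## 1. Introduction

Causal conclusions from observational data rest on assumptions that a critic may reject. A classical reply is to grant the objection, give it a size, and compute what follows. Cornfield et al. (1959) argued in this way that a hidden cause of smoking and lung cancer would have to be implausibly strong to account for their association.

Cinelli et al. (2019) turned this reasoning into an algorithmic problem for linear SCMs. The analyst selects a set $\theta$ of edges whose strength she can judge, and asks whether the target effect is a function of $\theta$ and the observed covariances. Their CID algorithm finds 96% of these *sensitivity curves* in four-node models. When it finds none, the analyst cannot tell whether she needs a better algorithm or more knowledge. In nonparametric identification, this doubt was removed by a completeness theorem (Shpitser & Pearl, 2006).

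Later work has not supplied an efficient counterpart, even for $\theta=\emptyset$. Half-treks, auxiliary variables and cutsets give sufficient conditions (Foygel et al., 2012; Chen et al., 2017; Kumor et al., 2019; 2020). Complete methods take exponential time or more (García-Puente et al., 2010; Dörfler et al., 2024), restrict the form of the estimand (Yao & Evans, 2022; Hollering et al., 2026), or require a tree-shaped graph (Gupta & Bläser, 2024; arXiv:2612.49087). Drton et al. (2011) characterize the graphs in which all parameters are identified everywhere. Numerical stability has been studied for classes of identified models (Sankararaman et al., 2019; 2020).

We prove a completeness theorem for sensitivity curves that meet two requirements. First, the curve must not break down as confounding tends to zero, since the presence of confounding is the very thing in dispute. Second, it must exist when the nodes stand for vectors of variables, as the regression and instrumental variable formulas do. Our contributions are:

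1. A polynomial-time graphical criterion that is necessary and sufficient for such a curve to exist, in any acyclic mixed graph and for any $\theta$ (Theorem 1).
2. An algorithm that derives the curve (Theorem 2), and a matching statistical dichotomy (Corollary 1).
3. A complete solution of the original scalar problem of Cinelli et al. for saturated models (Theorem 3).
4. A proof that dropping the second requirement makes the question coNP-hard (Theorem 4).

Generic identifiability in an arbitrary scalar graph is a different question, and we do not settle it.

Section 2 fixes notation and Section 3 defines stability. Section 4 presents the criterion, and Section 5 derives the curves. Section 6 treats scalar models. Proofs are in the appendix.

## 2. Preliminaries

Let $G$ be an acyclic mixed graph on $n$ nodes, with directed edges $D$ and bidirected edges $B$. We write $An(y)$ for the proper ancestors of $y$ and $Sib(y)$ for its neighbors in $B$.

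Each node $v$ carries a random vector $V_v\in\mathbb R^N$. A *model* $M=(\Lambda,\Omega)$ specifies
$$V=\Lambda V+U,\qquad U\sim\mathcal N(0,\Omega),\qquad \Sigma=(I-\Lambda)^{-1}\Omega(I-\Lambda)^{-\top}.$$
The $N\times N$ block $\Lambda_{yx}$ is zero unless $x\to y$. The matrix $\Omega$ is positive definite, and an off-diagonal block $\Omega_{xy}$ is zero unless $x\leftrightarrow y$. Scalar models have $N=1$. In scalar examples we standardize the variables and write $\lambda_{xy}$ and $\epsilon_{xy}$ for the parameters of $x\to y$ and $x\leftrightarrow y$.

The *sensitivity parameters* are a set $\theta\subseteq D\cup B$, with values $\theta(M)$. The other edges of $G$ are *free*. A target $Q$ is one of the following:

- the *direct effect* $\Lambda_{yx}$ of a free edge;
- the *total effect* $\Gamma_{yX}$ of a joint intervention on a set $X\not\ni y$. Here $\Gamma=(I-\Lambda^X)^{-1}$, and $\Lambda^X$ is $\Lambda$ with the rows of $X$ set to zero.

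Following Cinelli et al., $Q$ is *$\theta$-identifiable* if, for almost every model, $\Sigma$ and $\theta(M)$ determine $Q$.

## 3. Sensitivity analysis and stability

Consider the graph with edges $x\to y$, $x\leftrightarrow y$ and $x\to z$. An analyst adds the edge $x\leftrightarrow z$ and takes it as her sensitivity parameter. The error of $z$ then becomes an instrument, and
$$\lambda_{xy}(\epsilon_{xz})=\sigma_{xy}+\frac{\sigma_{zy}-\sigma_{xz}\sigma_{xy}}{\epsilon_{xz}}.$$
The effect is $\theta$-identifiable. Yet the judgment that $\epsilon_{xz}$ is small places no bound on it. The next definition excludes this behavior.

**Definition 1 (Stability).** *$Q$ is $\theta$-stable on a set $\mathcal M$ of models if there is a constant $L$ such that, for all $M,M'\in\mathcal M$,*
$$\|Q(M)-Q(M')\|\le L\big(\|\Sigma-\Sigma'\|+\|\theta(M)-\theta(M')\|\big).$$

Some denominators are legitimate. An instrumental variable analysis assumes that the instrument affects the treatment. We record such assumptions in a set $R\subseteq D$ of *relevant* edges. The analyst may choose any $R$, from $\emptyset$ to $D$.

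**Definition 2 (Stable $\theta$-identifiability).** *A baseline is a model with $\Omega$ block diagonal and $\Lambda$ zero outside $R$. The target $Q$ is stably $\theta$-identifiable in dimension $N$ if almost every baseline has a neighborhood, in the space of all models, on which $Q$ is $\theta$-stable.*

We ask when this holds for every $N$. Nodes of unspecified dimension are familiar from cluster diagrams (Anand et al., 2023). The idea that matrix-valued variables can make an algebraic question easier comes from noncommutative identity testing (Garg et al., 2016).

## 4. Propagating ambiguity in linear SCMs

We introduce the criterion with the running example of Cinelli et al. Its edges are $z\to x\to y$, $z\leftrightarrow x$ and $z\leftrightarrow y$, and $\theta=\{z\leftrightarrow y\}$.

The two free edges between $z$ and $x$ let us confuse $U_x$ with $U_x+tU_z$. Since $U_z$ is correlated with $U_y$, this ambiguity spoils the restriction $\mathrm{Cov}(U_x,U_y)=0$. The restriction $\mathrm{Cov}(U_z,U_y)=\epsilon_{zy}$ survives, and it determines $\lambda_{xy}$ if $z\to x$ is relevant.

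In general we compute, for each node $y$, a set $A_y\subseteq An(y)$ of nodes whose errors may be mixed into $U_y$. An *$R$-path* is a directed path, possibly of length zero, with all edges in $R$. Let $f(Z,P)$ be the largest number of vertex-disjoint $R$-paths from $Z$ to $P$. For $P,S\subseteq An(y)$, put $Z=An(y)\setminus S$ and
$$\mathrm{Loose}(P,S)=\{s\in An(y): f(Z\cup\{s\},P)>f(Z,P)\}.$$
Informally, $P$ holds the unknown coefficients and $S$ the unusable instruments. Note that $\mathrm{Loose}(P,S)\subseteq S$. If $R=\emptyset$, it equals $P\cap S$.

**Algorithm 1** AMBIGUITY$(G,\theta,R)$

For each node $y$, in topological order:

1. Set $P^1=\{s: s\to y\text{ is free}\}$.
2. Set $S^1=\{s\in An(y): s\leftrightarrow y\text{ is free, or }A_s\cap Sib(y)\neq\emptyset\}$.
3. For $k=1,2,\dots$, until $P^k$ and $S^k$ stop changing, set
   - $A^k=\mathrm{Loose}(P^k,S^k)$,
   - $P^{k+1}=P^1\cup\{s: (s\to r)\in D\setminus R\text{ for some }r\in A^k\}$,
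   - $S^{k+1}=S^1\cup\{s\in An(y): Sib(s)\cap A^k\ne\emptyset\}$.
4. Let $A_y$ be the last $A^k$.

The sets increase with $k$ (Lemma 1). Each $A^k$ can be read from the residual network of one maximum flow, so the algorithm needs $O(n^2)$ flow computations.

**Definition 3 (Clear targets).** *The direct effect $\Lambda_{yx}$ is clear if $A_y$ contains neither $x$ nor a child of $x$. The total effect $\Gamma_{yX}$ is clear if $A_v\cap X=\emptyset$ for every node $v$, including $y$, that has a directed path to $y$ disjoint from $X$.*

In the example, $A_x=\{z\}$, so $S^1=\{x\}$ at $y$. If $z\to x$ is relevant, then $A_y=\emptyset$ and $\lambda_{xy}$ is clear. Adding a free edge $z\to y$ gives $A^1=\{x\}$ and then $A_y=\{x,z\}$, so $\lambda_{xy}$ is no longer clear.

**Theorem 1 (Soundness and completeness).** *Let $G$, $\theta$, $R$ and the target $Q$ be arbitrary.*

*(a) Suppose $Q$ is clear. For every $N$ there is a polynomial $p$ in the parameters, nonzero at almost every baseline, such that $Q$ is $\theta$-stable on every compact set of models with $p\ne0$.*

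*(b) Suppose $Q$ is not clear and $N\ge n2^{n+1}$. Then $Q$ is not $\theta$-stable on any neighborhood of any baseline.*

*Hence $Q$ is stably $\theta$-identifiable in every dimension if and only if it is clear.*

Part (a) is not confined to weak confounding, since $p\neq0$ at almost every model. Part (b) applies to every conceivable method. If a method yields, in each dimension, an estimand that is smooth at some baseline, then its target is clear.

## 5. Algorithmic derivation of sensitivity curves

Auxiliary variable methods use recovered error terms as instruments (Chen et al., 2017). An error that is only partly recovered can serve as well, provided we keep track of what is missing. The next algorithm stores a candidate error $\hat U_y$ and a space $F_y$ of scalar variables by which its coordinates may be wrong.

**Algorithm 2** CURVE$(G,\theta,R,\Sigma,\theta(M))$

For each node $y$, in topological order:

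1. Let $I_y=An(y)\setminus S^1$, with $S^1$ from Algorithm 1.
2. Write $\hat U_y=V_y-\sum_{s\to y}\hat\Lambda_{ys}V_s$, using the given values on edges in $\theta$. For the free coefficients, take any solution of the linear system
$$\mathrm{Cov}(\hat U_y,\hat U_z)=\Omega_{yz},\qquad \mathrm{Cov}(\hat U_y,F_z)=0\qquad(z\in I_y).$$
3. Let $F_y$ be the space of linear combinations of the coordinates of $(V_s)_{s\in P^1}$ that are uncorrelated with $\hat U_z$ and $F_z$ for all $z\in I_y$.

Return $\hat\Lambda$.

Each $\Omega_{yz}$ in step 2 is zero or a sensitivity parameter. The number of arithmetic operations is polynomial in $nN$.

**Theorem 2 (Closed form).** *At every model with $p\neq0$, the systems in Algorithm 2 are solvable, and $Q(\hat\Lambda)=Q(\Lambda)$ for every clear $Q$. Every clear target is $\theta$-identifiable by a rational function of $\Sigma$ and $\theta(M)$.*

In the running example $I_y=\{z\}$, and the algorithm returns the curve $\lambda_{xy}=(\sigma_{zy}-\epsilon_{zy})/\sigma_{zx}$ of Cinelli et al.

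The criterion also determines what can be estimated. For a set $\mathcal M$ of models, let
$$r_m(\mathcal M)=\inf_{\hat Q}\ \sup_{M\in\mathcal M}\mathbb E_M\|\hat Q-Q(M)\|,$$
where $\hat Q$ sees $m$ independent observations and the true value $\theta(M)$.

**Corollary 1.** *If $Q$ is clear, then $r_m(\mathcal M)=O(m^{-1/2})$ for every compact $\mathcal M\subseteq\{p\ne0\}$. If $Q$ is not clear and $N\ge n2^{n+1}$, then $\sqrt m\,r_m(\mathcal M)\to\infty$ for every neighborhood $\mathcal M$ of every baseline.*

The second statement is in the spirit of impossibility results for weak instruments (Dufour, 1997).

## 6. Scalar models

A sensitivity analysis should ideally leave the observed distribution unrestricted (Franks et al., 2020). Call $(G,\theta)$ *saturated* if every two nodes are joined by at least one free edge. Then $\Sigma$ and $\theta(M)$ vary freely near $\Lambda=0$, $\Omega=I$. Regression with any number of covariates, mediation, the front-door model and sequential treatments all have saturated formulations. For this class, neither of our two requirements is needed.

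**Theorem 3 (Saturated models).** *Let $(G,\theta)$ be saturated, $N=1$ and $R=\emptyset$. Then $Q$ is $\theta$-identifiable if and only if it is clear. If it is not clear, then for almost every model a continuum of values of $Q$ is compatible with $\Sigma$ and $\theta(M)$.*

For instance, the running example with the free edge $z\to y$ is saturated. Regression identifies $\lambda_{xy}$ there when $\epsilon_{zy}=0$, but no sensitivity curve in $\epsilon_{zy}$ exists.

In general graphs, a scalar coefficient that spreads ambiguity along one route can expose it along another. Such conflicts encode hard problems.

**Theorem 4.** *Deciding whether a direct effect is stably $\theta$-identifiable in dimension $N=1$ is coNP-hard.*

Thus, unless P = NP, no polynomial-time criterion does for $N=1$ what Theorem 1 does for all $N$.

**The missed cases.** Tables 3 and 4 of Cinelli et al. list 100 queries that their PUSHFORWARD procedure misses even with a complete oracle for ordinary identification of directed edges. The criterion classifies all of them, for any $R$.

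In rows 25–32, 59–68 and 75–84, Algorithm 1 gives $A_2=\emptyset$, $A_3=\{2\}$ and $A_4=\emptyset$. These 28 targets are clear, and Algorithm 2 derives their curves.

In the other 72 rows, the target is an edge $1\to v$ out of a root, and $1\leftrightarrow v$ is free. These targets are not clear. At any baseline, replacing $U_v$ by $U_v+tU_1$ changes the target and preserves $\Sigma$ and $\theta(M)$. They therefore have no stable curve even for $N=1$.

## 7. Conclusion

We gave a complete and efficient criterion for the existence of stable sensitivity curves in linear SCMs, and an algorithm that derives them. When the criterion fails, the analyst needs further knowledge, such as more sensitivity parameters, more relevance assumptions, or a bound on the dimension. CID remains useful when one is prepared to assume that some confounding is present and strong. We do not know whether the dimension in Theorem 1(b) can be made polynomial, or whether the criterion extends to feedback.

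# Appendix

A vector $c\in\mathbb R^{nN}$ has one block $c_s$ per node. We also regard $c_s$ as a vector in $\mathbb R^{nN}$ that vanishes outside block $s$.

## A. Flows and kernels

Fix $y$ and $P,S\subseteq An(y)$. Put $Z=An(y)\setminus S$, $A=\mathrm{Loose}(P,S)$ and $O=An(y)\setminus A$. For a baseline $(\Lambda_0,\Omega_0)$, let
$$K(P,S)=\{c:\ (I-\Lambda_0)^\top c\text{ is supported on }P,\ \ c_z=0\text{ for }z\in Z\}.$$
These vectors are supported on $An(y)$. The next lemma uses the standard link between ranks and disjoint paths (Sullivant et al., 2010). Its set $T$ is a closest minimum cut, as in Kumor et al. (2019).

**Lemma 1.**

*(i) At almost every baseline, the map $c\mapsto c_s$ on $K(P,S)$ is onto $\mathbb R^N$ for $s\in A$ and is zero otherwise. In particular, Loose is increasing in both arguments.*

*(ii) There are a set $T\subseteq O$ and $|T|$ disjoint $R$-paths from $Z$ to $T$ inside $O$, such that no node of $O\setminus T$ lies in $P$ or has an $R$-edge into $A$.*

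*(iii) Suppose $x\in P$ lies in $A$ or has an $R$-edge into $A$. At almost every baseline, some $c\in K(P,S)$ has $((I-\Lambda_0)^\top c)_x\ne0$.*

*Proof.* Let $\Phi=(I-\Lambda_0)^{-\top}$, whose blocks are sums over $R$-paths. For any $Y$, the generic rank of $\Phi_{YP}$ is $Nf(Y,P)$. For the upper bound, take a separator of size $f(Y,P)$ by Menger's theorem, and factor each path at its first node in the separator. For the lower bound, put identity matrices on a largest system of disjoint paths and zero elsewhere.

The space $K(P,S)$ is the image under $\Phi$ of the kernel of $\Phi_{ZP}$. So the map in (i) has rank $N\big(f(Z\cup\{s\},P)-f(Z,P)\big)$. This proves (i), since $K(P,S)$ increases with $P$ and $S$.

Let $k=f(Z,P)$. By the definition of $A$:

(∗) If a set of $k$ nodes separates $Z$ from $P$, then every node of $A$ has an $R$-path to $P$ that avoids this set.

By (i), the rows of $\Phi_{OP}$ lie in the row space of $\Phi_{ZP}$, so $f(O,P)=k$. Let $T$ be a separator of $O$ from $P$ of size $k$. By (∗), $A$ is exactly the set of nodes with an $R$-path to $P$ avoiding $T$. Hence $T\subseteq O$, and no node of $O\setminus T$ lies in $P$ or has an $R$-edge into $A$. Each of $k$ disjoint paths from $Z$ to $P$ meets $T$ once, and its segment up to $T$ avoids $A$. This proves (ii).

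If (iii) fails, then $K(P,S)=K(P\setminus\{x\},S)$ at a generic baseline. Comparing dimensions gives $f(Z,P\setminus\{x\})=k-1$. Let $T'$ be a separator of $Z$ from $P\setminus\{x\}$ of size $k-1$, and apply (∗) to $T'\cup\{x\}$. It shows that $x\notin A$, so $x$ has an $R$-edge to some $r\in A$. It also gives an $R$-path from $r$ to $P\setminus\{x\}$ avoiding $T'$. Since $T'$ is too small to separate $Z$ from $P$, some $R$-path from $Z$ to $x$ avoids $T'$. Joining the two paths contradicts the choice of $T'$. □

## B. Proofs of Theorem 1(a) and Theorem 2

**The polynomial $p$.** For each $y$, apply Lemma 1(ii) to the final sets $P,S$ of Algorithm 1. Let $Z^*\subseteq Z$ be the starting nodes of the paths. For $c$ supported on $An(y)$, consider
$$((I-\Lambda)^\top c)_s\quad(s\in O\setminus T),\qquad\qquad(\Omega c)_z\quad(z\in Z^*).\tag{1}$$

In every model, these quantities depend only on $c_O$. Indeed, a node $s\in O\setminus T$ has no $R$-edge into $A_y$, and it has no other directed edge into $A_y$ because $s\notin P$. A node $z\in Z^*$ lies outside $S$, so it is not in $A_y$ and has no sibling there.

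Thus (1) equals $W_yc_O$ for a square matrix $W_y$ with polynomial entries. Consider the baseline with $\Omega=I$, identity matrices on the paths, and zero elsewhere. There $W_yc_O=0$ forces $c_O$ to vanish off the paths, to be constant along each path, and to vanish at each starting node. So $\det W_y$ is not identically zero on baselines. We take $p=\prod_y\det W_y$.

**Comparing two models.** For models $M,M'$, put
$$C=(\Lambda-\Lambda')(I-\Lambda)^{-1},\qquad C'=(\Lambda'-\Lambda)(I-\Lambda')^{-1}.$$
Their $(y,s)$ blocks vanish unless $s\in An(y)$. We have
$$\Lambda_{yx}-\Lambda'_{yx}=C_{yx}-\sum_{r:\,x\to r}C_{yr}\Lambda_{rx}.\tag{2}$$

For total effects, $\Gamma-\Gamma'=\Gamma'(\Lambda^X-\Lambda'^X)\Gamma$. The columns $X$ of $(I-\Lambda)\Gamma$ vanish outside the rows $X$, where they form a unit triangular matrix $J$. Therefore
$$\Gamma_{yX}-\Gamma'_{yX}=\sum_{v\notin X}\Gamma'_{yv}\,C_{vX}\,J.\tag{3}$$
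Only nodes $v$ with a directed path to $y$ disjoint from $X$ contribute.

Let $\eta=\|\Sigma-\Sigma'\|+\|\theta(M)-\theta(M')\|$, and let $M,M'$ range over a compact set. Direct calculation gives
$$(I+C)\Omega=(I-\Lambda')\Sigma(I-\Lambda)^\top,\qquad \Omega'(I+C')^\top=(I-\Lambda')\Sigma'(I-\Lambda)^\top.$$
So if $s\in An(y)$ and there is no free edge $s\leftrightarrow y$, then
$$(C\Omega)_{ys}=\sum_{r\in Sib(y)}\Omega'_{yr}(C'_{sr})^\top+O(\eta).\tag{4}$$

**Lemma 2.** *On a compact set with $p\ne0$, both $C_{ys}$ and $C'_{ys}$ are $O(\eta)$ whenever $s\notin A_y$.*

*Proof.* We use induction on $y$ in topological order. Let $c^\top$ be a row of $C$ in block $y$.

For $s\in O\setminus T$ there is no free edge $s\to y$, so $((I-\Lambda)^\top c)_s=O(\eta)$ by (2). For $z\in Z^*$ we have $z\notin S^1$. Then (4) applies, and $Sib(y)$ is disjoint from $A_z$. The induction hypothesis for $C'$ gives $(\Omega c)_z=O(\eta)$.

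Hence $W_yc_O=O(\eta)$, and $W_y^{-1}$ is bounded on the compact set. Exchanging $M$ and $M'$ gives the claim for $C'$. □

Theorem 1(a) follows from Lemma 2, (2) and (3).

**Proof of Theorem 2.** We show by induction that step 2 is solvable, that the coordinates of $\hat U_y-U_y$ lie in $F_y$, and that $F_y$ lies in the span of the coordinates of $(U_s)_{s\in A_y}$.

For $z\in I_y$, the set $A_z$ contains neither $y$ nor a sibling of $y$. So $U_y$ is uncorrelated with $F_z$, and $\mathrm{Cov}(U_y,\hat U_z)=\Omega_{yz}$. The true coefficients therefore solve step 2, and any other solution differs from them by elements of $F_y$.

Write an element of $F_y$ as $c^\top U$. Then $(I-\Lambda)^\top c$ is supported on $P^1$. For $z\in I_y$, this element is uncorrelated with $\hat U_z$ and $F_z$, hence with $U_z$. Since $Z^*\subseteq I_y$, all of (1) vanishes, and $c_O=0$. This completes the induction.

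It follows that the $(y,s)$ block of $(\Lambda-\hat\Lambda)(I-\Lambda)^{-1}$ is zero for $s\notin A_y$. By (2) and (3), every clear target has the same value at $\hat\Lambda$ as at $\Lambda$.

The argument is also valid over the field of rational functions in the parameters, where $p\neq0$. Gaussian elimination stays in the subfield generated by $\Sigma$ and $\theta(M)$. So $b\,Q=a$ holds identically for polynomials $a,b$ in $\Sigma$ and $\theta(M)$, with $b$ nonzero at almost every model. □

## C. Proofs of Theorem 1(b) and Corollary 1

**Lemma 3.** *Suppose $Q$ is not clear and $N\ge n2^{n+1}$. In every neighborhood of a baseline there are models $M$ and tangent vectors $\xi$ at $M$ with $d\theta(\xi)=0$, $\|dQ(\xi)\|=1$, and $\|d\Sigma(\xi)\|$ arbitrarily small.*

Theorem 1(b) follows by comparing $M$ with $M+t\xi$ as $t\to0$.

*Proof.* We may assume that the baseline $(\Lambda_0,\Omega_0)$ satisfies Lemma 1 for all $y,P,S$. Write $K_y^k=K(P^k,S^k)$ for the spaces at node $y$, and $K_y$ for the last one.

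For any matrix $C$, the direction
$$(\dot\Lambda,\dot\Omega)=\big(-C(I-\Lambda),\ C\Omega+\Omega C^\top\big)\tag{5}$$
has $d\Sigma=0$, because it arises from replacing $U$ by $(I+tC)U$. Given $\tau>0$, we construct a model and a matrix $C$ for which (5) is within $O(\tau)$ of a direction supported on free edges. We do so by cancelling the forbidden blocks one at a time.

**Bookkeeping.** A *job* consists of a node $y$, a vector $e$ in block $y$, and two vectors $b,\rho$, initially zero. *Adding* $c\in K_y^k$ to the job means
$$C\leftarrow C+ec^\top,\qquad b\leftarrow b+(I-\Lambda_0)^\top c,\qquad\rho\leftarrow\rho+\Omega_0c.$$
The increments of $b$ and $\rho$ are supported on $P^k$ and $S^k$, respectively. We maintain the identities
$$C(I-\Lambda)=\sum_{\text{jobs}}eb^\top+E_1,\qquad C\Omega=\sum_{\text{jobs}}e\rho^\top+(\text{skew-symmetric})+E_2,\tag{6}$$
with $\|E_1\|,\|E_2\|\le\tau$.

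A nonzero block $b_s$ is a *debt* if there is no free edge $s\to y$. Its *level* is the least $k$ with $s\in P^k$, which is at least 2. A nonzero block $\rho_s$ is a debt if there is no free edge $s\leftrightarrow y$. Its level is the least $k$ with $s\in S^k$.

**Moves.** Within each job, we repeatedly clear a debt of highest level. Each move selects a node $r$ and a vector $c$ with $c_r\ne0$, and sets $\varphi=c_r/\|c_r\|^2$. Thus $c^\top\varphi=1$.

1. *Debt $b_s$ of level $k\geq2$.* There is an edge $s\to r$ with $r\in A^{k-1}$. Add some $c\in K_y^{k-1}$ to the job, and add $\varphi b_s^\top$ to $\Lambda$. The product of the two changes contributes $-eb_s^\top$ to $C(I-\Lambda)$. Reset $b_s$ to zero.

2. *Debt $\rho_s$ of level $k\ge2$.* There is an edge $s\leftrightarrow r$ with $r\in A^{k-1}$. Add some $c\in K_y^{k-1}$ to the job, and subtract $\varphi\rho_s^\top+\rho_s\varphi^\top$ from $\Omega$. Since $c_s=0$, the product contributes $-e\rho_s^\top$ to $C\Omega$. Reset $\rho_s$ to zero.

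3. *Debt $\rho_s$ of level 1.* There is a node $r\in A_s\cap Sib(y)$. Open a new job at node $s$, with $\rho_s$ as its vector $e$, and add some $c\in K_s$ to it. Subtract $\varphi e^\top+e\varphi^\top$ from $\Omega$, where $e$ belongs to the old job. Since $c_y=0$, the product contributes $-\rho_se^\top$ to $C\Omega$. Together with the debt this gives the skew-symmetric matrix $e\rho_s^\top-\rho_se^\top$. Reset $\rho_s$ to zero in the old job.

Every change to $\Lambda$ or $\Omega$ lies on an edge of $G$.

**Termination.** Moves 1 and 2 alter other debts only at lower levels, and move 3 creates no debt in the old job. So a job makes at most $2(n-1)$ moves and opens at most one job at each ancestor. Starting from one job, we obtain at most $2^{n-1}$ jobs. Including the initial change in case (iii) below, there are fewer than $n2^n$ changes of the above form.

**Choice of $c$.** Fix a test vector $g$, specified below. At each move we require $c$ to be orthogonal to $g$ and to the two vectors that define each earlier change of $\Lambda$ or $\Omega$. These are fewer than $N$ linear conditions. By Lemma 1(i), they can be met with $c_r\ne0$.

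The new term of $C$ then has zero product with all earlier changes. The only term missing from the accounts in (6) is the product of the old $C$ with the new change. Multiplying $c$ by a large constant makes $\varphi$, and hence this product, as small as we wish. So we can keep $E_1$, $E_2$ and the sum of all changes below $\tau$ in norm.

When no debts remain, define $\xi$ by
$$\dot\Lambda=-\sum_{\text{jobs}}eb^\top,\qquad\dot\Omega=\sum_{\text{jobs}}(e\rho^\top+\rho e^\top).$$
It is supported on free edges, so $d\theta(\xi)=0$. By (6) it is within $O(\tau)$ of (5). The derivatives of $\Sigma$ and $Q$, as functions of unrestricted matrices, are bounded near the baseline. So $d\Sigma(\xi)=O(\tau)$.

**The first job.** It remains to start the process so that $dQ(\xi)$ stays away from zero as $\tau\to0$. There are three cases.

(i) *$Q=\Gamma_{yX}$.* Take $v$ with a directed path to $y$ disjoint from $X$, and $x\in A_v\cap X$. Perturb $\Lambda_0$ slightly along that path, independently of $\tau$, so that $\Gamma_{yv}e\ne0$ for some $e$ in block $v$. This does not affect (6), since all vectors $c$ will be supported on $An(v)$. Start a job at $v$ with this $e$, and add $c^0\in K_v$ with $g:=c^0_x\ne0$.

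The moves change $\Lambda$ only on edges into $An(v)$, so they preserve $\Gamma_{yv}$. They also preserve $Cg=\|g\|^2e$. The differential form of (3) gives
$$dQ(\xi)\,J^{-1}g=-\|g\|^2\,\Gamma_{yv}e+O(\tau).$$

(ii) *$Q=\Lambda_{yx}$, and $x$ lies in $A_y$ or has an $R$-edge into it.* Start a job at $y$ with any $e\ne0$. By Lemma 1(iii), add $c^0\in K_y$ with $h:=((I-\Lambda_0)^\top c^0)_x\ne0$. Put $g=(I-\Lambda_0)h$.

(iii) *$Q=\Lambda_{yx}$, and $x$ has an edge outside $R$ to some $r\in A_y$.* Take any $h\neq0$ in block $x$ and put $g=(I-\Lambda_0)h$. Start a job at $y$ with any $e\ne0$. Add a large $c\in K_y$ with $c\perp g$ and $c_r\ne0$, and subtract $\varphi h^\top$ from $\Lambda$. Record the product of these changes by adding $h$ to $b_x$.

In cases (ii) and (iii), the first job is the only job at $y$, and its block $b_x$ is never a debt. Orthogonality to $g$ preserves $b_x^\top h=\|h\|^2$. Hence $dQ(\xi)h=-\|h\|^2e$.

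In each case, rescaling $\xi$ and letting $\tau\to0$ proves the lemma. □

**Proof of Corollary 1.** Let $\hat\Sigma$ be the sample covariance. Among the models in $\mathcal M$ with the given sensitivity parameters, choose one whose covariance is nearest to $\hat\Sigma$. By Theorem 1(a), its value of $Q$ has error at most $2L\|\hat\Sigma-\Sigma\|$. This proves the upper bound.

For the lower bound, shrink $\mathcal M$ so that the eigenvalues of $\Sigma$ are bounded away from zero. By Lemma 3, take an interior model $M$ and a direction $\xi$ with $\|d\Sigma(\xi)\|\le\tau$. Compare $M$ with $M+\xi/(\tau\sqrt m)$. These models have the same sensitivity parameters. For large $m$, the Kullback–Leibler divergence between their $m$-sample laws is bounded by a constant independent of $\tau$. Their targets differ by $(1+o(1))/(\tau\sqrt m)$.

The two-point bound (Tsybakov, 2009, Theorem 2.2) gives $\liminf\sqrt m\,r_m\ge\gamma/\tau$, with $\gamma>0$ independent of $\tau$. Let $\tau\to0$. □

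## D. Proof of Theorem 3

Clear targets are identifiable by Theorem 2. Suppose $Q$ is not clear. Let $\mathcal O$ be an open set of models in which all directed edges are small and positive, all bidirected edges are small and negative, and each $\kappa_s=1/\Omega_{ss}$ is near 1.

We seek a matrix $C$, supported on the pairs $(y,s)$ with $s\in An(y)$, for which (5) changes only free edges and error variances. Two nodes with no ancestral relation are joined by a free bidirected edge, so they impose no condition. For $s\in An(y)$, saturation leaves three cases:

- If only $s\leftrightarrow y$ is free, we need $C_{ys}=\sum_{r:\,s\to r}C_{yr}\Lambda_{rs}$.
- If only $s\to y$ is free, we need
$$C_{ys}=\kappa_s\Big(\sum_{r\in Sib(s)}C_{yr}|\Omega_{rs}|+\sum_{r\in Sib(y)}|\Omega_{yr}|\,C_{sr}\Big).$$
- If both are free, we set $C_{ys}=t_{ys}$ for an arbitrary $t_{ys}>0$.

This system has small nonnegative coefficients, so its unique solution is a Neumann series with nonnegative terms. Its support is the least set of pairs closed under the dependencies above. Since $\mathrm{Loose}(P,S)=P\cap S$, these are the rules of Algorithm 1. Thus $C_{ys}>0$ exactly when $s\in A_y$.

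**Total effects.** By (3), $-dQ\,J^{-1}=\sum_{v\notin X}\Gamma_{yv}C_{vX}$. All terms are nonnegative, and one is nonzero because $Q$ is not clear.

**Direct effects.** Here (2) has terms of both signs, and we must exclude cancellation. Write the equations for row $y$ of $C$ as $c=\beta+cH$. The row vector $\beta\ge0$ collects the constants $t_{ys}$ and the terms from earlier rows. Let $E=(I-H)^{-1}\ge0$. Let $\ell$ be column $x$ of $I-\Lambda$, restricted to $An(y)$, and put $\alpha=E\ell$. Then $-dQ=\sum_w\beta_w\alpha_w$, and $\alpha_x$ is near 1.

Suppose $w$ falls under the second case. Then column $w$ of $H$ is proportional to $\kappa_w$, and the other columns do not depend on $\kappa_w$. If a row vector $\tilde\beta$ depends on $\kappa_w$ in the same way, differentiation gives
$$\kappa_w\frac{\partial}{\partial\kappa_w}(\tilde\beta\alpha)=(\tilde\beta E)_w\,\alpha_w.\tag{7}$$

We first find $w$ with $\beta_w>0$ and $\alpha_w\not\equiv0$. If $\beta_x>0$, take $w=x$. Otherwise $x$ falls under the second case. Since $Q$ is not clear, some $w\neq x$ with $\beta_w>0$ has $E_{wr}>0$, where $r$ is $x$ or a child of $x$. If $E_{wx}=0$, then $\alpha_w<0$. If $E_{wx}>0$, apply (7) at node $x$ to the $w$-th unit vector. It gives $\kappa_x\,\partial\alpha_w/\partial\kappa_x=E_{wx}\alpha_x\ne0$.

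Now take the last such $w$ in topological order. If $w$ falls under the third case, some choice of $t_{yw}$ gives $dQ\not\equiv0$. Otherwise it falls under the second. Let $\tilde\beta$ be $\beta$ with the entries after $w$ set to zero, so that $-dQ=\tilde\beta\alpha$. The entries before $w$ do not depend on $\kappa_w$, and $\beta_w$ is proportional to it. By (7) and $(\tilde\beta E)_w\ge\beta_w>0$, again $dQ\not\equiv0$.

**Conclusion.** For either kind of target, the Jacobian of $(\Sigma,\theta,Q)$ has larger rank than that of $(\Sigma,\theta)$ on a nonempty open set. Both maps are polynomial, so both ranks are maximal off a proper algebraic set, and the inequality holds there. By the constant rank theorem, almost every model lies on a curve along which $\Sigma$ and $\theta$ are fixed while $Q$ varies. □

## E. Proof of Theorem 4

The following problem is NP-complete (Gabow et al., 1976). Given an acyclic digraph on $\{1,\dots,q\}$ and a list of forbidden pairs of vertices, is there a path from 1 to $q$ that contains at most one member of each pair?

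By replacing vertices with chains of copies, we may assume the pairs are disjoint. We may also assume that vertex 1 is in no pair and that no arc joins the two members of a pair.

**Construction.** Use nodes $w_0,\dots,w_5$ with $y=w_5$, a node $x$, nodes $g_i,o_i$ for each vertex $i$, and a node $z_{ij}$ for each forbidden pair $i<j$. Edges of $R$ are written $\Rightarrow$. The directed edges are:

- $w_0\to w_1\to\dots\to w_5$;
- $o_i\to g_i$, with coefficient $\lambda_i$;
- $z_{ij}\Rightarrow o_j$, $g_j\Rightarrow o_i$ and $g_i\Rightarrow w_0$, for each forbidden pair $i<j$;
- an edge into $y$ from $x$, from each $g_i$ and from each $z_{ij}$.

The bidirected edges are:

- $w_i\leftrightarrow w_{i+2}$ for $i=0,\dots,3$, with values $\epsilon_i$;
- $w_4\leftrightarrow g_1$, $o_q\leftrightarrow x$, and $o_i\leftrightarrow g_j$ for each arc $(i,j)$;
- an edge joining $w_1$ to $w_0$, to $x$, and to each $g_i$ and $o_i$;
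- $y\leftrightarrow o_i$ for each $i$.

The four edges $w_i\leftrightarrow w_{i+2}$ form $\theta$. The target is $\Lambda_{yx}$.

**No admissible path implies stability.** Work near a baseline with $p\ne0$ and all edges of $R$ nonzero, in the notation of Appendix B. Put $t=|\Lambda_{w_1w_0}-\Lambda'_{w_1w_0}|$.

Only $w_1$ has a parent that is also its sibling. For any other node, (4) therefore applies at each parent. The submatrix of $(I-\Lambda)^{-1}\Omega$ on the parents is triangular and invertible at the baseline. By induction, all entries of $C$ and $C'$ are $O(t+\eta)$.

Algorithm 1 gives three facts.

- $A_v=\emptyset$ for $v\notin\{w_1,\dots,w_5\}$, since inductively $P^1\cap S^1=\emptyset$ at these nodes.
- $z_{ij}\notin A_{w_1}$, since $z_{ij}$ is a root without siblings.
- $A_{w_3}\subseteq\{w_2\}$. At $w_3$, the sets $P^k$ stay within $\{w_1,w_2\}$ and the sets $S^k$ within $\{w_0,w_2\}$.

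By induction on $k$, none of $w_0,\dots,w_3$ enters $A_y$. Indeed, $w_3$ stays outside $S^k$, and the other three have no $R$-path to $P^k$.

Lemma 2 now gives $C_{yw_1}=O(\eta)$ and $C_{w_1z_{ij}}=O(\eta)$. There is a single directed path from $z_{ij}$ to $w_0$, so the latter estimate says that
$$t\,|\lambda_i\lambda_j|=O(\eta)\quad\text{for each forbidden pair.}\tag{8}$$

By (2), $C_{yo_i}=\lambda_iC_{yg_i}$. By (4),
$$|C_{yg_j}|=O\Big(\eta+t\,\mathbf 1_{j=1}+\sum_{\text{arcs }(i,j)}|C_{yo_i}|\Big),\qquad|C_{yx}|=O\big(\eta+|C_{yo_q}|\big).$$
Iterating along the digraph gives
$$|\Lambda_{yx}-\Lambda'_{yx}|=|C_{yx}|=O\Big(\eta+t\sum_\pi\prod_{i\in\pi}|\lambda_i|\Big),$$
where $\pi$ ranges over the paths from 1 to $q$. Each path contains a forbidden pair, so this is $O(\eta)$ by (8).

**An admissible path implies instability.** Start from any baseline and let $\pi$ be an admissible path. Give small fixed nonzero values to $\lambda_i$ for $i\in\pi$, to the bidirected edges for the arcs of $\pi$, and to $w_4\leftrightarrow g_1$ and $o_q\leftrightarrow x$. Give nonzero values, chosen below, to the $\epsilon_i$.

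Let row $y$ of $C$ be the combination of the parents' rows of $(I-\Lambda)^{-1}$ for which $(C\Omega)_{ys}$ equals 1 at $s=w_4$ and 0 at the other parents. This row does not depend on the $\epsilon_i$. Its equations give $C_{yw_4}\ne0$, and following them along $\pi$ gives $C_{yx}\ne0$.

For $i=1,\dots,4$, let row $w_i$ of $C$ be $a_i$ times row $w_{i-1}$ of $(I-\Lambda)^{-1}$, where
$$1+a_4\epsilon_3=0,\qquad a_{i+1}\Omega_{w_iw_i}+a_i\epsilon_{i-1}=0\quad(i=1,2,3).$$
All other rows are zero.

In (5), $\dot\Lambda$ is supported on free edges. The displayed equations cancel $\dot\Omega$ at the pairs $(w_i,w_{i+1})$ for $i=1,\dots,4$. Admissibility of $\pi$ gives $C_{w_1z_{ij}}=0$. The only remaining off-diagonal entries of $\dot\Omega$ outside free edges are $C_{yw_4}\epsilon_2$, $a_4\epsilon_1$ and $a_3\epsilon_0$.

Choosing $\epsilon_3,\epsilon_2,\epsilon_1,\epsilon_0$ small, in this order, makes these three entries arbitrarily small. Deleting them yields a tangent vector with $d\theta=0$ and $d\Sigma$ arbitrarily small, while $dQ=-C_{yx}$ is fixed and nonzero. So the target is not $\theta$-stable near any baseline. □
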